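# Tell-tale sets and Bayesian moment selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher has a few moment restrictions that identify a parameter θ, and an infinite list of further restrictions, any of which may be false by an arbitrarily small amount. A selection plan states which sets of restrictions may be false and, in each case, which true restrictions should be used. We give a combinatorial condition on the plan that decides whether it can be carried out with oracle efficiency at every fixed distribution. If the condition holds, one proper prior and the exact *i.i.d.* likelihood give an asymptotically normal, correctly calibrated posterior that is at least as precise as the oracle. This requires smooth moment functions and moment, rank and finite-information assumptions, but no smoothness of the data density. If the condition fails, no estimator carries out the plan in any model whose restrictions are each informative and can be violated separately, such as a linear instrumental variables model. In such models, a ranking of the restrictions by credibility can be exploited if and only if it is a well-partial-order.

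**Key words:** Moment selection, oracle property, Bernstein–von Mises theorem, Dirichlet process, identification in the limit.

**JEL code:** C11, C14, C52

## 1 Introduction

Economic models often supply far more moment restrictions than identification requires, and some deserve more trust than others. Florens and Simoni (2012) open with the proposal that a Bayesian should give each restriction a weight, revise the weights with the data, and in the end keep or drop the restriction. Their Gaussian process prior does not yet do this. It imposes finitely many restrictions exactly. As their Example 2.2 shows, it then adds an infinite list of restrictions whose weights are fixed in advance. The two extreme choices of weights give the generalized method of moments (GMM) and maximum likelihood.

This paper determines when the proposal can be carried out for an infinite list.

Consider the restrictions

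$$\mathbf E^P h_j(\theta,x)=0,\qquad j=1,2,\ldots$$

The first $r$ are maintained and identify θ. The others are doubtful, and $B(P)$ denotes the set of those that are false. The researcher specifies a family $\mathcal C$ of possible values of $B(P)$. For each $B\in\mathcal C$ she also specifies a set $R(B)$ of true restrictions that she wants to use. We call $(\mathcal C,R)$ a *plan*. She wants inference as precise as if an oracle had revealed $R(B(P))$.

Each restriction can be tested consistently, so for a finite list every plan can be carried out. An infinite list may contain, at every sample size, restrictions that are false by too little to be rejected and by enough to bias the estimate. The plan must therefore allow finitely many refutations to protect against infinitely many undetected violations.

Our main result, Theorem 3.1, identifies the exact requirement, called condition (T) below. Under the regularity assumptions of Section 2, (T) implies that an explicit proper prior carries out the plan. If the restrictions are each informative and can be violated separately, (T) is also necessary, for Bayesian and frequentist procedures alike. In that setting the theorem has three consequences.

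1. Any plan that some estimator can carry out can be carried out by a posterior distribution. It suffices to let the prior credibility of each restriction depend on the violations of the others.
2. Suppose the restrictions are partially ranked by credibility, and one wants to use each restriction that is true together with all more credible ones. This is possible if and only if the ranking has no infinite antichain and no infinite descending chain. Ranking polynomial instruments by their multi-degree qualifies. Ranking wavelet instruments along their tree does not.
3. If $\mathcal C$ is countable, all true restrictions can be used if and only if $\mathcal C$ satisfies the tell-tale condition of Angluin (1980). For uncountable $\mathcal C$, her condition is necessary but not sufficient.

Moment selection has been studied from several directions. Andrews (1999) gives consistent procedures for a finite list. Cheng and Liao (2015) allow a growing list under rate conditions that keep the false restrictions detectable. Chib, Shin and Simoni (2018) prove consistency of Bayesian selection among finitely many models, using the exponentially tilted empirical likelihood of Schennach (2005). Chib, Shin and Simoni (2022) and Walker (2024) obtain efficient posteriors for correctly specified conditional restrictions. Armstrong and Kolesár (2021), Chernozhukov *et al.* (2025) and Kline (2026) instead bound the violations or treat them as random. We know of no earlier necessary and sufficient condition for pointwise oracle efficiency when the list is infinite and the violations can be arbitrarily small.

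Several ideas in the proofs are borrowed. Exponential tilting of a Dirichlet process onto moment restrictions is due to Kitamura and Otsu (2011). Li, Kankanala and Ročková (2026) prove a Bernstein–von Mises theorem for tilted posterior draws, and Bornn, Shephard and Solgi (2019) put priors on the constraint set for discrete data. We reweight the tilted process to make it conjugate, using the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001). Our weights vanish rapidly at the edge of their support, like the non-local priors of Johnson and Rossell (2010). The necessity proof combines the local instability of superefficient estimators (Le Cam, 1953) with a category argument of the kind used by Freedman (1965) and Koplowitz, Steif and Nerman (1995). It produces a statistical analogue of the locking sequences of Blum and Blum (1975).

All our limits are taken at a fixed distribution. Oracle efficiency cannot hold uniformly, even with one doubtful restriction (Leeb and Pötscher, 2008).

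Section 2 presents the model and the prior, Section 3 proves the characterization, and Section 4 applies it.

## 2 The Semiparametric Model with Doubtful Restrictions

The observations $x_1,\ldots,x_n$ are *i.i.d.* from $P$ on a Polish space $\mathcal X$. Their empirical distribution is $\mathbb P_n$, and $Qg=\int g\,dQ$. The set $\Theta\subset\mathbb R^k$ is compact and convex.

A *list* is a sequence of real functions $h_j(\theta,x)$, measurable in $x$ and twice continuously differentiable in θ. We require that these functions and their first two derivatives be bounded in norm by a known finite measurable function $H(x)\ge1$. Each $h_j$ may be rescaled to achieve this. Put $A_0=\{1,\ldots,r\}$ and $J=\{r+1,r+2,\ldots\}$. For finite $A$ write $h_A=(h_j)_{j\in A}$, and let

$$b(\theta,F)=\big(Fh_j(\theta,\cdot)\big)_{j\ge1},\qquad V_j(\theta,F)=\mathrm{Var}_F\,h_{\{1,\ldots,j\}}(\theta,\cdot).$$

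Fix a finite measure α on $\mathcal X$. We call $P$ *regular* if it satisfies A-1 to A-4.

**A-1.** $P\ll\alpha$, and $PH^q<\infty$ for some $q>8$.

**A-2.** The equation $Ph_{A_0}(\theta,\cdot)=0$ has a unique solution $\theta_*$. It is interior to Θ, and $P\partial_\theta h_{A_0}(\theta_*,\cdot)$ has rank $k$.

**A-3.** $V_j(\theta_*,P)$ is nonsingular for every $j$.

Let $b_*=b(\theta_*,P)$ and $B(P)=\{j:b_{*j}\ne0\}$. For a finite set $A\supset A_0$ of true restrictions define, at $\theta_*$,

$$D_A=P\partial_\theta h_A,\qquad \Omega_A=Ph_Ah_A',\qquad I_A=D_A'\Omega_A^{-1}D_A,\qquad s_A=-D_A'\Omega_A^{-1}h_A .$$

**A-4.** The matrices $I_A$ are bounded over all such $A$.

No rate is imposed on the eigenvalues in A-3 or on the nonzero $b_{*j}$.

If $A\subset A'$, then $P(h_As_{A'}')=-D_A$. Hence $s_A$ is the $L^2(P)$ projection of $s_{A'}$ on the span of $h_A$, and

$$P|s_{A'}-s_A|^2=\mathrm{tr}(I_{A'}-I_A).\tag{2.1}$$

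Let $S\supset A_0$ be any set of true restrictions. By A-4 and (2.1), $s_A$ and $I_A$ have limits $s_S$ and $I_S$ as $A$ increases to $S$. Thus $I_S^{-1}$ is the limit of the efficiency bounds of Chamberlain (1987). The oracle estimator based on $S$ is

$$\hat\theta_S=\theta_*+I_S^{-1}\mathbb P_ns_S .$$

An estimator $\hat\theta_n$ *uses* $S$ at $P$ if $\sqrt n(\hat\theta_n-\hat\theta_S)\to0$ in probability. A prior *uses* $S$ at $P$ if the posterior $\mu^x_\theta$ of θ satisfies

$$\big\|\mu_\theta^x-\mathcal N(\hat\theta_S,\;n^{-1}I_S^{-1})\big\|_{TV}\to0\quad\text{in probability.}\tag{2.2}$$

Under (2.2), equal-tailed credible intervals have asymptotically exact coverage.

**Definition 2.1.** A *plan* consists of a family $\mathcal C$ of subsets of $J$ and sets $R(B)\subset J\setminus B$, $B\in\mathcal C$. An estimator or a prior *attains* the plan if, at every regular $P$ with $B(P)\in\mathcal C$, it uses some set of true restrictions containing $A_0\cup R(B(P))$.

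**Condition (T).** There are finite sets $T(B)\subset B$ and $T_j(B)\subset B$, for $B\in\mathcal C$ and $j\in R(B)$, such that for all $B,B'\in\mathcal C$ and $j\in R(B)$,

$$T(B')\subset B\ \text{ and }\ T_j(B)\subset B'\quad\Longrightarrow\quad j\notin B'.$$

The set $T_j(B)$ lists the refutations to be seen before restriction $j$ is used on the conjecture $B$. The set $T(B')$ lists refutations that, once seen, eliminate every conjecture that would lead to a mistake under $B'$.

### 2.1 Prior distribution

**A conjugate measure on the constraint set.** Fix a measurable $h:\mathcal X\to\mathbb R^p$ with $|h|\le\gamma$. Let β be a finite measure with mass $N>0$, and put $\bar h=\beta h/N$. Write $\mathbf E_\beta$ for expectation when $F$ is a Dirichlet process with parameter β. Define

$$F_\lambda(dx)=\frac{e^{\lambda'h(x)}F(dx)}{Fe^{\lambda'h}},\qquad \ell_\beta(\lambda,F)=\frac{e^{N\lambda'\bar h}}{(Fe^{\lambda'h})^N},\qquad C_\beta(F)=\int_{\mathbb R^p}\ell_\beta(\lambda,F)\,d\lambda .$$

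Let $\mathcal U$ be the set of $F$ such that $\mathrm{Var}_Fh$ is nonsingular and some tilt of $F$ gives $h$ mean zero. That tilt is unique, and we denote it by $F^\circ$. Define a measure $\sigma_\beta$ on $\{G:Gh=0\}$ by

$$\int\Phi\,d\sigma_\beta=\mathbf E_\beta\left[1_{\mathcal U}(F)\,\frac{\Phi(F^\circ)}{C_\beta(F^\circ)}\right].\tag{2.3}$$

For $x=(x_1,\ldots,x_n)$ put $\beta_x=\beta+\sum_i\delta_{x_i}$. With $(N)_n$ the rising factorial, the Pólya urn law is

$$Q_\beta(dx)=(N)_n^{-1}\prod_i\Big(\beta+\sum_{l<i}\delta_{x_l}\Big)(dx_i).$$

We use two standard facts (Ferguson, 1973). First, a sample from $F$ has marginal law $Q_\beta$, and the posterior of $F$ is Dirichlet with parameter $\beta_x$. Second, $F=\Gamma/\Gamma(\mathcal X)$ for a gamma process Γ. The total mass $\Gamma(\mathcal X)$ is Gamma$(N,1)$ and independent of $F$, and

$$\mathbf Ee^{-\Gamma g}=e^{-\beta\log(1+g)}\quad\text{for bounded $g$ with }\inf g>-1.\tag{2.4}$$

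**Lemma 2.1.** *(i) If $Gh=0$, then*

$$1/C_\beta(G)\le(N\gamma^2/2\pi)^{p/2}\exp\{-N|\bar h|^2/(2\gamma^2)\}.$$

*(ii) $\sigma_\beta(dG)\,G^n(dx)=Q_\beta(dx)\,\sigma_{\beta_x}(dG)$.*

*Proof.* Hoeffding's lemma gives $\log Ge^{\lambda'h}\le\gamma^2|\lambda|^2/2$. Part (i) follows by a Gaussian integral.

For (ii), let $u=\lambda'h$. By (2.4), after weighting by $\exp\{\beta u-\Gamma(e^u-1)\}$, the measure $e^u\Gamma$ has the original Laplace functional of Γ. Integrating out the total mass gives

$$\mathbf E_\beta[\Phi(F_\lambda)\ell_\beta(\lambda,F)]=\mathbf E_\beta\Phi(F).$$

The set $\mathcal U$ is invariant under tilting. For $F\in\mathcal U$ write $F=(F^\circ)_{\lambda(F)}$, and define a measure ν by

$$\int\Psi\,d\nu=\mathbf E_\beta\left[1_{\mathcal U}\frac{\Psi(F^\circ,\lambda(F))}{\ell_\beta(\lambda(F),F^\circ)}\right].$$

We have $\ell_\beta(\lambda+\lambda_1,G)=\ell_\beta(\lambda,G)\ell_\beta(\lambda_1,G_\lambda)$. The preceding identity therefore makes ν invariant under translations of its second coordinate. It is finite where that coordinate is bounded, because $1/\ell_\beta\le e^{2N\gamma|\lambda|}$. So $\nu=\tilde\sigma\otimes\mathrm{Leb}$ for a finite measure $\tilde\sigma$. The choice $\Psi=\ell_\beta$ gives $\int C_\beta\,d\tilde\sigma\le1$, so $C_\beta$ is finite $\tilde\sigma$-almost everywhere. The choice $\Psi=\Phi\ell_\beta/C_\beta$ then gives $\tilde\sigma=\sigma_\beta$.

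Now let ζ be a probability density on $\mathbb R^p$. Observe that $(F^\circ)^n(dx)=F^n(dx)\,\ell_\beta/\ell_{\beta_x}$, with both factors evaluated at $(\lambda(F),F^\circ)$. For $\Phi\ge0$ this yields

$$\begin{aligned}\iint\Phi(G,x)\,G^n(dx)\,\sigma_\beta(dG)&=\mathbf E_\beta\int1_{\mathcal U}\frac{\zeta(\lambda(F))\Phi(F^\circ,x)}{\ell_{\beta_x}(\lambda(F),F^\circ)}F^n(dx)\\&=\int\mathbf E_{\beta_x}\left[1_{\mathcal U}\frac{\zeta(\lambda(F))\Phi(F^\circ,x)}{\ell_{\beta_x}(\lambda(F),F^\circ)}\right]Q_\beta(dx).\end{aligned}$$

The last expectation is $\int\Phi(G,x)\,\sigma_{\beta_x}(dG)$. □

**Credibility weights.** Metrize the product topology of $\mathbb R^{\mathbb N}$ by

$$d(b,b')=\sup_l2^{-l}\min(1,|b_l-b'_l|).$$

*Credibility functions* are 1-Lipschitz maps $c_j:\mathbb R^{\mathbb N}\to[0,1]$, with $c_j\equiv1$ for $j\in A_0$. The value $c_j(b)$ is the credibility of restriction $j$ when the violations are $b$. With $1/0=\infty$, set

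$$\kappa_j(\theta,F)=j+\frac1{c_j(b(\theta,F))}+\frac1{\lambda_{\min}(V_j(\theta,F))},\qquad\kappa_A=\max_{j\in A}\kappa_j .$$

**The joint prior.** Let $\mu_0$ be a continuous positive density on Θ. Let $\alpha_M$ be the restriction of α to $\{H\le M\}$, with mass $a_M$. The index $M$ ranges over the integers with $a_M>0$, and $A$ ranges over the finite sets containing $A_0$. Write $\sigma_\beta^{A,\theta}$ for the measure (2.3) built from $h_A(\theta,\cdot)$ on $\{H\le M\}$. The prior is

$$\mu(M,A,d\theta,dF)\ \propto\ e^{-M}\,e^{-\kappa_A(\theta,F)^3}\,\sigma^{A,\theta}_{\alpha_M}(dF)\,\mu_0(\theta)\,d\theta.\tag{2.5}$$

A draw of $F$ satisfies the restrictions in $A$ exactly. The weight of $A$ is set by its most doubtful member. Nothing in (2.5) depends on $n$ or on the data.

At most $2^m$ sets have $\max A=m$. For these, $\kappa_A\ge m$ and $|h_A|^2\le mM^2$. By Lemma 2.1(i), the right side of (2.5) has mass at most

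$$\sum_{M,m}e^{-M}\,2^me^{-m^3}\big\{(\alpha(\mathcal X)+1)mM^2\big\}^{m/2}.$$

This is finite because $\sum_Me^{-M}M^m\le e\,m!$.

### 2.2 Posterior distribution

Given $(M,A,\theta,F)$, the observations are *i.i.d.* from $F$. The density of $Q_{\alpha_M}$ with respect to $Q_\alpha$ is proportional to $1\{\max_iH(x_i)\le M\}/(a_M)_n$. Lemma 2.1(ii) therefore gives the exact posterior

$$\mu^x(M,A,d\theta,dF)\ \propto\ \frac{e^{-M}1\{\max_iH(x_i)\le M\}}{(a_M)_n}\;e^{-\kappa_A(\theta,F)^3}\,\sigma^{A,\theta}_{\alpha_M+n\mathbb P_n}(dF)\,\mu_0(\theta)\,d\theta.\tag{2.6}$$

For regular $P$ we have $P^n\ll Q_\alpha$, so the choice of version is immaterial.

Step 3 in the proof of Theorem 3.2, applied to $A=A_0$, needs only regularity. It shows that the right side of (2.6) has positive mass with $P^n$-probability tending to one. Hence the right side of (2.5) has positive mass, and defines a proper prior, as soon as one regular distribution exists.

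## 3 Asymptotic Analysis

A converse can hold only if violations can occur and the restrictions matter. We call a list *free* if there are regular distributions $P_v$, $v\in[0,1]^J$, with a common $\theta_*$, that satisfy the following assumptions. Here $e_j$ is the $j$th unit vector.

**F-1.** $B(P_v)=\{j:v_j>0\}$, and $v\mapsto P_v$ is continuous from the product topology to total variation.

**F-2.** If $v_j=0$, the path $t\mapsto P_{v+te_j}$ is differentiable in quadratic mean at $t=0$, with score $u_{v,j}$.

**F-3.** $P_v(s_Su_{v,j})\ne0$ for every $j\in J$ and every set $S\supset A_0\cup\{j\}$ of restrictions true under $P_v$.

Assumption F-3 says that a local violation of $j$ moves any oracle that relies on $j$. Section 4.1 verifies all three for instrumental variables.

**Theorem 3.1.** *Let $(\mathcal C,R)$ be a plan.*

*(a) If (T) holds, there are credibility functions, depending only on the plan, such that the prior (2.5) attains the plan for every list.*

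*(b) If the list is free, the following are equivalent: (T) holds; some prior attains the plan; some estimator attains the plan.*

We prove (a) in Sections 3.1 and 3.2, and (b) in Section 3.3.

### 3.1 Convergence in total variation

**Lemma 3.1.** *Let $|h|\le\gamma$, $\mathrm{Var}_Qh\succeq\epsilon I$ and $|y-Qh|<\epsilon/(2e\gamma)$. Then $Q_\lambda h=y$ has a unique solution, and it satisfies $|\lambda|\le e|y-Qh|/\epsilon$.*

*Proof.* For $|\lambda|\le1/(2\gamma)$ we have $dQ_\lambda/dQ\ge e^{-1}$, so $\mathrm{Var}_{Q_\lambda}h\succeq\epsilon I/e$. Hence $\lambda'(Q_\lambda h-Qh)\ge\epsilon|\lambda|^2/e$ on this ball. The strictly convex function $\log Qe^{\lambda'h}-\lambda'y$ therefore has positive radial derivative on the boundary. Its unique critical point lies inside the ball, and the same inequality bounds its norm. □

**Lemma 3.2.** *If $F$ is a Dirichlet process with parameter β of mass $N$, and $|g|\le\gamma$, then*

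$$\Pr(|Fg-\beta g/N|>t)\le2\exp\{-Nt^2/(64\gamma^2)\}.$$

*Proof.* We may assume $t\le2\gamma$. Put $f=g-\beta g/N-t$ and $s=t/(32\gamma^2)$, so that $|sf|\le1/4$. By (2.4) and the bound $-\log(1-y)\le y+y^2$,

$$\Pr(\Gamma f>0)\le\mathbf Ee^{s\Gamma f}\le\exp(-Nst+16Ns^2\gamma^2)=\exp\{-Nt^2/(64\gamma^2)\}.$$

Apply this also to $-g$. □

**Theorem 3.2.** *Let $P$ be regular, and suppose that $c_j(b_*)>0$ for only finitely many $j\in B(P)$. Then the prior (2.5) uses*

$$S=\{j\notin B(P):c_j(b_*)>0\}$$

*at $P$. Moreover, for each finite $S_0\subset S$, $\mu^x(S_0\subset A\subset S)\to1$ in probability.*

*Proof.* Put

$$L=\log n,\qquad\bar m=L^{2/3},\qquad\bar M=n^{1/q},\qquad\delta=\bar M/\sqrt n,\qquad\eta=\bar M\delta .$$

The notation $\tilde O(\cdot)$ hides a constant times a fixed power of $L$. Constants may depend on $P$, but not on $M,A,\theta$ or $F$. Since $q>8$, the quantity $n\delta^2\eta=n^{4/q-1/2}$ tends to zero at a polynomial rate.

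Let $\kappa_A^*=\kappa_A(\theta_*,P)$ and $Z_A=\sqrt n\,\mathbb P_nh_A(\theta_*,\cdot)$, and define

$$\mathcal A_n=\{A:A_0\subset A\subset S,\ \kappa_A^*\le\bar m\},\qquad\Theta_n=\{\theta:|\theta-\theta_*|\le L^3\delta\}.$$

Let $M_n$ be the smallest admissible $M\ge\max_iH(x_i)$. With probability tending to one, the following statements hold.

(E1) $M_n\le\bar M/2$ and $\mathbb P_nH^2\le2PH^2$.

(E2) For $i,j\le L$, the sample means of $h_j$, $\partial_\theta h_j$ and $h_ih_j$ at $\theta_*$ are within $L^2/\sqrt n$ of their expectations.

(E3) For a constant $c>0$ and all θ, $|\mathbb P_nh_{A_0}(\theta,\cdot)|\ge c|\theta-\theta_*|-L^2/\sqrt n$.

(E4) $Z_A'\Omega_A^{-1}Z_A\le L^{3/4}$ for all $A\in\mathcal A_n$.

Statement (E1) follows from A-1, and (E2) from Chebyshev's inequality and a union bound. Statement (E3) follows from A-2, compactness, and the Donsker property of Lipschitz parametric classes (van der Vaart, 1998, Example 19.7). The quadratic form in (E4) increases with $A$ and has mean $|A|$, so it suffices to apply Markov's inequality at $A=S\cap[1,\bar m]$.

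In Steps 1 to 5 we work on this event, with $n$ large.

For $M\ge M_n$ put $\beta=\alpha_M+n\mathbb P_n$, $N=n+a_M$ and $\bar h_A(\theta)=\beta h_A(\theta,\cdot)/N$. Given $M$, the unnormalized posterior density of $(A,\theta)$ is

$$g_M(A,\theta)=\mu_0(\theta)\,\mathbf E_\beta\big[1_{\mathcal U}\,e^{-\kappa_A(\theta,F^\circ)^3}/C_\beta(F^\circ)\big].\tag{3.1}$$

By Lemma 2.1(i), $1/C_\beta(F^\circ)\le(NmM^2)^{m/2}$, where $m=\max A$. We will also use the elementary bound

$$\sum_{m\ge1}2^me^{-m^3/2}(NmM^2)^{m/2}\le\exp\{C\log^{3/2}(nM)\}.\tag{3.2}$$

In Steps 1 to 3, assume $M_n\le M\le\bar M$.

*Step 1. Typical draws.* Call $F$ *typical* at θ if, for all $i,j\le L$,

$$|Fh_j-\beta h_j/N|\le L^2\delta,\qquad|F(h_ih_j)-\beta(h_ih_j)/N|\le L^2\eta .$$

By Lemma 3.2, for each θ this fails with probability at most $e^{-L^3}$.

Let $\theta\in\Theta_n$ and $i,j\le L$. By (E1), (E2) and the derivative bounds, $\bar h_j(\theta)$ and $\beta(h_ih_j)/N$ are within $CL^3\delta$ of the corresponding moments at $(\theta_*,P)$. In particular, $Fh_j^2=O(1)$ for typical $F$.

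Suppose also that $\max A\le\bar m$ and that $G$ is the tilt of a typical $F$ by $\lambda'h_A(\theta,\cdot)$, with $|\lambda|=\tilde O(\delta)$. Then $dG/dF=1+\tilde O(\eta)$. Since $2^{-L}\le n^{-1/2}$, we obtain

$$d(b(\theta,G),b_*)=\tilde O(\eta),\qquad\max_{j\le\bar m}\|V_j(\theta,G)-V_j(\theta_*,P)\|=\tilde O(\eta).\tag{3.3}$$

The functions $c_j$ and $\lambda_{\min}$ are 1-Lipschitz. It follows that

$$\kappa_A(\theta,G)=\kappa_A^*+\tilde O(\eta)\quad\text{whenever }\min\{\kappa_A(\theta,G),\kappa_A^*\}\le\bar m.\tag{3.4}$$

*Step 2. Localization.* Regard $\sum_A\int g_M\,d\theta$ as an integral over triples $(A,\theta,F)$ with $F\in\mathcal U$. Discard three sets of triples.

- Those with $\kappa_A(\theta,F^\circ)>\bar m/2$. Here $e^{-\kappa_A^3}\le e^{-L^2/16}e^{-m^3/2}$.
- Those with $\max A\le\bar m$ and $|\bar h_A(\theta)|>L^2\delta$. Here the exponential factor in Lemma 2.1(i) is at most $e^{-L^3}$.
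- Those with $F$ not typical.

By (3.2), their total contribution is at most $e^{-L^2/20}$.

Consider a remaining triple. By (E3), $\theta\in\Theta_n$. We also have $|Fh_A|=\tilde O(\delta)$ and $\mathrm{Var}_{F^\circ}h_A\succeq2I/\bar m$. Lemma 3.1 with $Q=F^\circ$ and $y=Fh_A$ shows that $F$ and $F^\circ$ differ by a tilt of size $\tilde O(\delta)$. Then (3.4) gives $\kappa_A^*\le\bar m$.

Thus each $j\in A$ has $c_j(b_*)>0$. It also has $b_{*j}=\bar h_j(\theta)+\tilde O(\delta)=\tilde O(\delta)$. Only finitely many false restrictions have $c_j(b_*)>0$, so their violations are bounded away from zero. Hence $A\subset S$.

We conclude that, up to mass $e^{-L^2/20}$, only triples with $A\in\mathcal A_n$, $\theta\in\Theta_n$ and $F$ typical contribute.

*Step 3. Gaussian approximation.* Take $A\in\mathcal A_n$, $\theta\in\Theta_n$ and any typical $F$, and put $p=|A|$. Then

$$\Omega_A\succeq I/\bar m,\qquad\det\Omega_A\le(PH^2)^p,\qquad|\bar h_A|\le L^4\delta .$$

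Lemma 3.1 with $Q=F$ and $y=0$ shows that $F\in\mathcal U$ and that $F^\circ$ is a tilt of $F$ of size $\tilde O(\delta)$. By (3.4), $e^{-\kappa_A(\theta,F^\circ)^3}=(1+o(1))e^{-(\kappa_A^*)^3}$.

To evaluate $C_\beta(F^\circ)$, put

$$\varphi(\lambda)=\log\ell_\beta(\lambda,F^\circ),\qquad\varphi_0(\lambda)=N\big(\lambda'\bar h_A-\tfrac12\lambda'\Omega_A\lambda\big),\qquad\varrho=L^5\delta .$$

The two functions have the same value and gradient at zero. The Hessian of φ is $-N\,\mathrm{Var}_{(F^\circ)_\lambda}h_A$. So (3.3) gives $\varphi-\varphi_0=\tilde O(n\delta^2\eta)=o(1)$ on $|\lambda|\le\varrho$.

On the sphere $|\lambda|=\varrho$,

$$\varphi_0\le N\delta^2\{L^9-L^{10}/(2\bar m)\}\le-2L^9 .$$

Both functions are concave and vanish at zero, so outside the ball both are at most $-L^9|\lambda|/\varrho$. The integrals of their exponentials outside the ball are therefore at most $e^{-L^9/2}$. In contrast, $\int e^{\varphi_0}\ge e^{-L^2}$. Consequently

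$$\frac1{C_\beta(F^\circ)}=(1+o(1))\Big(\frac n{2\pi}\Big)^{p/2}(\det\Omega_A)^{1/2}\exp\Big\{-\frac n2\bar h_A'\Omega_A^{-1}\bar h_A\Big\},$$

where we have also used that $N-n$ is bounded.

Put $t=\sqrt n(\theta-\theta_*)$. Taylor's formula, (E1) and (E2) give $\bar h_A=n^{-1/2}(Z_A+D_At)+\tilde O(\delta^2)$. Hence

$$n\bar h_A'\Omega_A^{-1}\bar h_A=\chi_A+(t-\tau_A)'I_A(t-\tau_A)+\tilde O(n\delta^3),$$

where

$$\tau_A=I_A^{-1}\sqrt n\,\mathbb P_ns_A,\qquad\chi_A=Z_A'\Omega_A^{-1}Z_A-\tau_A'I_A\tau_A\ge0 .$$

The remainder is $o(1)$. By (E4) and $I_{A_0}\preceq I_A\preceq I_S$, the law $\mathcal N(\tau_A,I_A^{-1})$ gives probability $1-o(1)$ to $\{|t|\le L^3\bar M\}$, which is the image of $\Theta_n$.

So, uniformly in $A\in\mathcal A_n$, the contribution of $\Theta_n$ and of typical $F$ equals $w_A\,\mathcal N(\tau_A,I_A^{-1})$ in the coordinate $t$, up to $o(w_A)$ in total variation. Here

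$$w_A=\mu_0(\theta_*)\,e^{-(\kappa_A^*)^3}\Big(\frac n{2\pi}\Big)^{(|A|-k)/2}\Big(\frac{\det\Omega_A}{\det I_A}\Big)^{1/2}e^{-\chi_A/2}.$$

Since $w_{A_0}\ge e^{-L}$, the mass discarded in Step 2 is negligible in comparison.

*Step 4. Removing $M$.* The factor $(a_M)_n$ increases with $M$. By (2.6), (3.2) and Step 3, the posterior odds of $M>\bar M$ against $M=M_n$ are at most

$$\sum_{M>\bar M}\exp\{-M/2+C\log^{3/2}(nM)+2L\}\to0 .$$

The weights $w_A$ do not involve $M$. Hence the posterior of $(A,t)$ is within $o(1)$ in total variation of

$$\sum_{A\in\mathcal A_n}w_A\;\delta_A\otimes\mathcal N(\tau_A,I_A^{-1})\Big/\sum_{A\in\mathcal A_n}w_A.\tag{3.5}$$

*Step 5. The posterior selects along a nonrandom chain.* We have $\bar m\log L=o(L)$ and $\chi_A\le L^{3/4}$. Therefore, uniformly on $\mathcal A_n$,

$$w_A=e^{-(\kappa_A^*)^3}\,n^{(|A|-k)/2+o(1)}.\tag{3.6}$$

Let $\bar A=\{j\in S:\kappa_j^*\le\kappa_A^*\}$. This set contains $A$, belongs to $\mathcal A_n$, and has the same value of $\kappa^*$. If $A\ne\bar A$, then (3.6) gives $w_A\le n^{-1/3}w_{\bar A}$. There are at most $2^{\bar m}=n^{o(1)}$ sets in $\mathcal A_n$, so the sets with $A\neq\bar A$ have vanishing probability under (3.5).

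The sets with $A=\bar A$ lie in a fixed chain $S_1\subsetneq S_2\subsetneq\cdots$, formed by the distinct sets $\{j\in S:\kappa_j^*\le\kappa\}$ with $\kappa\ge\kappa^*_{A_0}$. These sets are finite and their union is $S$, because $j\le\kappa_j^*<\infty$ on $S$. By (3.6), $w_{S_l}/w_{S_{l+1}}\to0$ for each fixed $l$.

If $S$ is finite, the posterior concentrates on $A=S$ and the proof is complete. Otherwise, for every fixed $l_0$, it concentrates on the sets $S_l$ with $l_0\le l\le l_n$, where $S_{l_n}$ is the last member of the chain in $\mathcal A_n$. This proves the second assertion.

*Step 6. The selected index does not affect the centering.* We use Theorem 12.2 of Billingsley (1968), in the following form. If real random variables $\xi_l$ and numbers $u_l\ge0$ satisfy $\mathbf E(\xi_{l'}-\xi_l)^4\le(\sum_{l<i\le l'}u_i)^2$ for $l_0\le l<l'\le l_n$, then

$$\Pr\Big(\max_l|\xi_l-\xi_{l_0}|>\epsilon\Big)\le C\epsilon^{-4}\Big(\sum_{l_0<i\le l_n}u_i\Big)^2,$$

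with $C$ universal.

Let $f$ be a coordinate of $s_{S_{l'}}-s_{S_l}$, with $l<l'\le l_n$. Then $f=z'h_{S_{l'}}$ for a vector $z$, and $Pf^2\ge|z|^2/\bar m$. Hence $Pf^4\le\bar m^4PH^4\,(Pf^2)^2$. For large $n$ it follows that

$$\mathbf E(\sqrt n\,\mathbb P_nf)^4\le3(Pf^2)^2+Pf^4/n\le4(Pf^2)^2 .$$

The increments of $s_{S_l}$ are orthogonal, so $Pf^2$ is additive along the chain. Applying the maximal inequality to each coordinate gives

$$\Pr\Big(\max_{l_0\le l\le l_n}|\sqrt n\,\mathbb P_n(s_{S_l}-s_{S_{l_0}})|>\epsilon\Big)\le C\epsilon^{-4}\{\mathrm{tr}(I_S-I_{S_{l_0}})\}^2 .$$

By (2.1), we also have $\mathbf E|\sqrt n\,\mathbb P_n(s_S-s_{S_{l_0}})|^2=\mathrm{tr}(I_S-I_{S_{l_0}})$. This trace tends to zero as $l_0\to\infty$.

Thus, for large $l_0$ and with high probability, all the laws $\mathcal N(\tau_{S_l},I_{S_l}^{-1})$ with $l_0\le l\le l_n$ are close in total variation to $\mathcal N(I_S^{-1}\sqrt n\,\mathbb P_ns_S,I_S^{-1})$. Letting $n\to\infty$ and then $l_0\to\infty$ in (3.5) proves (2.2). □

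### 3.2 Sufficiency of condition (T)

*Proof of Theorem 3.1(a).* For $j\in J$ define the open set

$$O_j=\bigcup_{B\in\mathcal C:\ j\in R(B)}\Big\{b:\ b_l\ne0\text{ for all }l\in T_j(B),\ \ |b_l|<1/j\text{ for all }l\le j,\ l\notin B\Big\}.$$

Let $c_j(b)=\min\{1,d(b,O_j^c)\}$, with $d(b,\emptyset)=\infty$. This function is 1-Lipschitz and is positive exactly on $O_j$.

Let $P$ be regular with $B'=B(P)\in\mathcal C$. If $j\in R(B')$, the choice $B=B'$ shows that $b_*\in O_j$.

For all sufficiently large $j$, every $l$ in the finite set $T(B')$ satisfies $l\le j$ and $|b_{*l}|\ge1/j$. Take such a $j$, and suppose that $b_*$ lies in the part of $O_j$ indexed by $B$. Then $T(B')\subset B$ and $T_j(B)\subset B'$, so (T) gives $j\notin B'$.

Hence $c_j(b_*)>0$ for only finitely many false $j$. Theorem 3.2 applies, and its set $S$ contains $A_0\cup R(B')$. □

**Remark 3.1.** The prior is built to establish attainability. By Step 2, its posterior imposes at most $(\log n)^{2/3}$ restrictions with probability tending to one. We make no claim about its finite-sample performance, and we have not optimized the exponent $q>8$.

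### 3.3 Necessity of condition (T)

The converse does not require efficiency. It applies to any asymptotically linear estimator that gives nonzero weight to the planned restrictions.

**Theorem 3.3.** *Assume F-1 and F-2. Suppose that, whenever $B=B(P_v)\in\mathcal C$,*

$$\sqrt n(\hat\theta_n-\theta_*)=\sqrt n\,\mathbb P_n\phi_v+o_{P_v}(1)$$

*for a centered square-integrable $\phi_v$ with $P_v(\phi_vu_{v,j})\ne0$ for every $j\in R(B)$. Then (T) holds.*

*Proof.* For integers $K\ge1$ let

$$\mathcal Q_K=\big\{v:\ P_v^n(\sqrt n|\hat\theta_n-\theta_*|\le K)\ge\tfrac12\ \text{ for all }n\ge K\big\}.$$

By F-1 these sets are closed. Every $v$ with $B(P_v)\in\mathcal C$ belongs to one of them.

Enumerate all triples $(K_i,E_i,y_i)$ in which $K_i$ is a positive integer, $E_i\subset J$ is finite, and $y_i\in(0,1]^{E_i}$ has rational coordinates. Let $\mathcal K_i$ be the family of sets $B\subset J$ such that

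$$v=y_i\text{ on }E_i\ \text{ and }\ v=0\text{ outside }B\cup E_i\quad\Longrightarrow\quad v\in\mathcal Q_{K_i}.$$

This family is closed under taking subsets. Each $v$ is the limit of its finite truncations, and $\mathcal Q_{K_i}$ is closed. Hence a set outside $\mathcal K_i$ has a *finite* subset outside $\mathcal K_i$.

Say that $i$ *locks* $B$ if $E_i\subset B$ and $B\in\mathcal K_i$.

*Claim 1. Every $B\in\mathcal C$ is locked by some $i$.*

The vectors with support $B$ form the completely metrizable space $(0,1]^B$, which is covered by the closed sets $\mathcal Q_K$. By Baire's theorem, some $\mathcal Q_K$ contains a nonempty basic open subset of this space. It therefore contains $\{y\}\times(0,1]^{B\setminus E}$ for a finite $E\subset B$ and a rational $y$. Being closed, it contains $\{y\}\times[0,1]^{B\setminus E}$. This proves the claim.

*Claim 2. If $i$ locks $B\in\mathcal C$ and $j\in R(B)$, then $B\cup\{j\}\notin\mathcal K_i$.*

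Let $v$ equal $y_i$ on $E_i$, one on $B\setminus E_i$, and zero elsewhere. If $B\cup\{j\}\in\mathcal K_i$, then $v_n=v+te_j/\sqrt n$ belongs to $\mathcal Q_{K_i}$ for each $t>0$ and all large $n$. By F-2 and Le Cam's third lemma, under $P_{v_n}^n$,

$$\sqrt n(\hat\theta_n-\theta_*)\Rightarrow\mathcal N\big(t\,P_v(\phi_vu_{v,j}),\;P_v\phi_v\phi_v'\big).$$

For large $t$, this limit gives probability less than $1/2$ to the closed ball of radius $K_i$. That contradicts $v_n\in\mathcal Q_{K_i}$.

We now construct the sets in (T). Let $i(B)$ be the smallest index that locks $B$. For each $l<i(B)$ with $B\notin\mathcal K_l$, choose a finite subset of $B$ outside $\mathcal K_l$. Let $T(B)$ be the union of these subsets and $E_{i(B)}$. For $j\in R(B)$, Claim 2 gives a finite $W_j(B)\subset B$ with $W_j(B)\cup\{j\}\notin\mathcal K_{i(B)}$. Put $T_j(B)=T(B)\cup W_j(B)$.

Suppose that $T(B')\subset B$ and $T_j(B)\subset B'$. We first show that $i(B)=i(B')$. Assume $l=i(B')<i(B)$. Then $E_l\subset B$, but $l$ does not lock $B$, so $B\notin\mathcal K_l$. Hence $T(B)$ contains a set outside $\mathcal K_l$. This contradicts $T(B)\subset B'\in\mathcal K_l$. The reverse inequality is excluded by symmetry.

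Thus $B'\in\mathcal K_{i(B)}$ and $W_j(B)\subset B'$. Since $W_j(B)\cup\{j\}\notin\mathcal K_{i(B)}$, we must have $j\notin B'$. □

*Proof of Theorem 3.1(b).* By part (a), (T) gives a prior that attains the plan. If a prior attains it, (2.2) shows that the coordinatewise posterior median does too. If an estimator attains it, its influence function at $P_v$ is $I_S^{-1}s_S$ for some $S\supset A_0\cup R(B(P_v))$, whenever $B(P_v)\in\mathcal C$. By F-3, Theorem 3.3 applies and gives (T). □

## 4 Examples

### 4.1 Possibly invalid instruments

Let $x=(Y,W,z_1,z_2,\ldots)$ and $h_j=z_j(Y-\theta W)$, with $r=1$. Under $P_v$, let the $z_j$ be independent symmetric signs, and let

$$W=\sum_{j\ge1}d_jz_j+\xi,\qquad Y=\theta_*W+U,\qquad U=\sum_{j\ge2}2^{-j}v_jz_j+\varepsilon .$$

The pair $(\varepsilon,\xi)$ is centered bivariate normal with unit variances and correlation $\rho\in(-1,1)$, and is independent of the instruments. Assume that $\theta_*$ is interior to Θ, that $\sum d_j^2<\infty$, and that $d_j\ne0$ for all $j$.

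Take $\alpha=P_0$ and $H=C(1+|Y|+|W|)$. Then A-1 and A-2 hold. Conditioning on the instruments gives $V_j(\theta_*,P_v)\succeq I$, which is A-3. For a set $S$ of valid instruments,

$$s_S=\frac{U\sum_{j\in S}d_jz_j}{P_vU^2},\qquad I_S=\frac{\sum_{j\in S}d_j^2}{P_vU^2},$$

which gives A-4.

We have $b_{*j}=2^{-j}v_j$ and $\|P_v-P_{v'}\|_{TV}\le C\sum_j2^{-j}|v_j-v_j'|$, so F-1 holds. The score in F-2 is $u_{v,j}=2^{-j}z_j(\varepsilon-\rho\xi)/(1-\rho^2)$. For $j\in S$,

$$P_v(s_Su_{v,j})=2^{-j}d_j/P_vU^2\ne0 .$$

The list is therefore free, and (T) is necessary and sufficient in this model.

### 4.2 Restrictions ranked by credibility

Let ⪯ be a partial order on $J$, where $i\preceq j$ means that $i$ is at least as credible as $j$. Allow any set of restrictions to be false, and put

$$R(B)=\{j\in J:\ \text{no }i\preceq j\text{ belongs to }B\}.\tag{4.1}$$

The order is a *well-partial-order* if it has no infinite antichain and no infinite strictly descending chain. Equivalently (Higman, 1952), every $B\subset J$ has a finite *basis*: a finite subset such that each element of $B$ lies above one of its members.

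**Corollary 4.1.** *The plan (4.1) satisfies (T) if and only if ⪯ is a well-partial-order. In that case a prior of the form (2.5) attains it for every list. Otherwise no estimator attains it for any free list.*

*Proof.* For a well-partial-order, let $T(B)$ be a finite basis of $B$ and let $T_j(B)=\emptyset$. If $T(B')\subset B$ and $j\in B'$, then some $i\preceq j$ lies in $B$. So $j\notin R(B)$, and (T) holds.

Conversely, assume (T). Take any $B'$ and put $B=T(B')$. If some $j\in B'$ lay above no member of $B$, we would have $j\in R(B)$ and $T_j(B)\subset B\subset B'$. Then (T) would give $j\notin B'$, a contradiction. So $T(B')$ is a finite basis of $B'$. The remaining statements follow from Theorem 3.1. □

By Dickson's lemma, $\mathbb N^p$ with the coordinatewise order is a well-partial-order. The infinite binary tree contains an infinite antichain, and so does an unranked list.

**Example 4.1 (GMM or maximum likelihood).** Following Example 2.2 of Florens and Simoni (2012), complete the maintained restrictions by $h_j=\psi_j(x)-F_\theta\psi_j$, $j>r$. Here $F_\theta$ is a conjectured parametric model and the $\psi_j$ are basis functions, chosen so that the $h_j$ form a list. Rank the restrictions by their index, and take

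$$c_j(b)=2^{-j}\Big(1/j-\max_{l\le j}|b_l|\Big)_+ ,\qquad j>r.$$

The hypothesis of Theorem 3.2 then holds at every regular $P$. If some restriction is false, the posterior is correctly calibrated and at least as precise as efficient GMM based on all restrictions before the first false one.

If $P=F_{\theta_*}$ is regular, the prior uses every restriction. Suppose that the parametric score $\dot l$ lies in the closed span of the $h_j$ and satisfies the usual identity $D_A=-P(h_A\dot l')$. Then $s_{\mathbb N}=\dot l$, and the posterior attains the Cramér–Rao bound. The choice between the two extremes of their example is thus made by the data, under a single prior.

### 4.3 Using every true restriction

Now take $R(B)=J\setminus B$. Angluin's condition requires that each $B'\in\mathcal C$ have a finite subset $E$, called a *tell-tale*, such that no $B\in\mathcal C$ satisfies $E\subset B\subsetneq B'$. She introduced it to characterize the learning of languages from positive examples, in the sense of Gold (1967).

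**Corollary 4.2.** *For the plan $R(B)=J\setminus B$, condition (T) implies Angluin's condition. If $\mathcal C$ is countable, the two are equivalent.*

*Proof.* Assume (T), and suppose $T(B')\subset B\subsetneq B'$. Any $j\in B'\setminus B$ has $T_j(B)\subset B'$, which contradicts (T). So $T(B')$ is a tell-tale.

Conversely, let $\mathcal C=\{B_1,B_2,\ldots\}$ have tell-tales $E_i$. Enlarge $E_i$ by one element of $B_i\setminus B_l$ for each $l<i$ for which that set is nonempty. Put $T(B_i)=T_j(B_i)=E_i$. Suppose $l<i$, $E_i\subset B_l$ and $E_l\subset B_i$. The first inclusion forces $B_i\subset B_l$, and the second then forces $B_i=B_l$. Hence (T) holds. □

If only finitely many restrictions can be false, Theorem 3.2 applies with $c_j\equiv1$. If $\mathcal C$ contains an infinite set together with all its finite subsets, Angluin's condition fails. For a free list, it is therefore not enough to know that the false restrictions have density zero.

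**Example 4.2 (one true restriction in each block).** Divide $J$ into infinitely many blocks. Let $\mathcal C$ consist of the patterns with exactly one true restriction in each block. No member of $\mathcal C$ contains another, so Angluin's condition holds with empty tell-tales.

If the blocks are finite, (T) holds. Take $T(B)=\emptyset$, and let $T_j(B)$ be the rest of the block of $j$.

If the blocks are infinite, (T) fails. Identify $J$ with $\mathbb N^2$, and write $B_f=\{(i,l):l\ne f(i)\}$ for $f\in\mathbb N^{\mathbb N}$. Suppose (T) held. By Baire's theorem, there is a finite $E$ such that $\{f:T(B_f)=E\}$ is dense in a cylinder that fixes the first $m$ values. Take $f$ in this set and in the cylinder, and let $j=(m+1,f(m+1))$.

Consider the functions $g$ in the cylinder that have $g(m+1)\ne f(m+1)$ and whose graph avoids the finite set $T_j(B_f)$. They form a nonempty open set, so one of them has $T(B_g)=E\subset B_f$. For this $g$ we also have $T_j(B_f)\subset B_g$ and $j\in B_g$, which contradicts (T).

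Thus, for uncountable families, condition (T) is strictly stronger than Angluin's.

## References

Andrews, D.W.K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica* **67**, 543–564.

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control* **45**, 117–135.

Armstrong, T.B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* **12**, 77–108.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Blum, L. and M. Blum (1975). Toward a mathematical theory of inductive inference. *Information and Control* **28**, 125–155.

Bornn, L., Shephard, N. and R. Solgi (2019). Moment conditions and Bayesian non-parametrics. *J. R. Statist. Soc. B* **81**, 5–43.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* **34**, 305–334.

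Cheng, X. and Z. Liao (2015). Select the valid and relevant moments: an information-based LASSO for GMM with many moments. *Journal of Econometrics* **186**, 443–464.

Chernozhukov, V., Hansen, C., Kong, L. and W. Wang (2025). Plausible GMM: a quasi-Bayesian approach. Preprint.

Chib, S., Shin, M. and A. Simoni (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* **113**, 1656–1668.

Chib, S., Shin, M. and A. Simoni (2022). Bayesian estimation and comparison of conditional moment models. *J. R. Statist. Soc. B* **84**, 740–764.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Florens, J.-P. and A. Simoni (2012). Gaussian processes and Bayesian moment estimation. Preliminary version, September 14. Revised version: arXiv:1607.07343.

Freedman, D.A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36**, 454–456.

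Gold, E.M. (1967). Language identification in the limit. *Information and Control* **10**, 447–474.

Higman, G. (1952). Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) **2**, 326–336.

Johnson, V.E. and D. Rossell (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Statist. Soc. B* **72**, 143–170.

Kitamura, Y. and T. Otsu (2011). Bayesian analysis of moment condition models using nonparametric priors. Mimeo.

Kline, P. (2026). Repairing locally misspecified GMM: an empirical Bayes approach. arXiv:2608.23925.

Koplowitz, J., Steif, J.E. and O. Nerman (1995). On Cover's consistent estimator. *Scandinavian Journal of Statistics* **22**, 395–397.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277–330.

Leeb, H. and B.M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* **142**, 201–211.

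Li, J., Kankanala, S. and V. Ročková (2026). Empirical likelihood with generative AI. arXiv:2606.00425.

Schennach, S.M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* **92**, 31–46.

Tsilevich, N., Vershik, A. and M. Yor (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185**, 274–296.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Walker, C.D. (2024). Semiparametric Bayesian inference for a conditional moment equality model. arXiv:2410.16017.
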